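# Approximate-EFX Allocations with Unit-Sum Valuations: A Sharp Threshold at $n-1$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate-EFX allocations of $m$ goods to $n$ additive agents, when an algorithm sees the agents' rankings and may query a few values of single goods. In this model, a constant approximation is known to need a number of queries per agent that grows with $m$. We ask what happens when each agent's values are known to sum to one, and find that the dependence on $m$ is replaced by a sharp threshold. With $n-2$ queries per agent, no algorithm, even a randomized one, has a guarantee independent of $m$. With $n-1$ queries, a deterministic algorithm achieves a small absolute constant. For any fixed $\varepsilon>0$, a randomized algorithm with $n+O(\log^3 n)$ queries matches any full-information guarantee up to a factor $1-\varepsilon$, with high probability. In particular, it achieves $(1/\sqrt2-\varepsilon)$-EFX. Without the normalization, we obtain the same approximation with probability $2/3$ from $O(n+\log m/\log\log m)$ queries, and the second term is necessary when $m\ge 2n$.

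## 1 Introduction

Envy-freeness up to any good (EFX) [Caragiannis et al., 2019] is a central fairness criterion for indivisible goods. Exact EFX allocations exist for three additive agents [Chaudhury et al., 2024], and $1/\sqrt2$-EFX allocations exist for any number of them [Afshinmehr et al., 2026]. The algorithms behind these results read all the values.

Filos-Ratsikas, Kalantzis and Voudouris [2026], henceforth FKV, asked how much of this information is needed. They borrowed a model from the distortion literature, in which rankings are free and numerical values must be queried. From $O(n+\log^2 m)$ queries per agent, they recover almost half of any full-information approximation factor. They also prove that deterministic algorithms need $\Omega(\log m/\log\log m)$ queries for any constant factor, even with two agents.

One familiar feature of the distortion literature is absent from their model. Values there are often *unit-sum*: each agent reports fractions of a fixed total [Procaccia and Rosenschein, 2006]. The same convention is used in practice, for instance by Spliddit [Goldman and Procaccia, 2014]. It is easy to dismiss, because rescaling a valuation does not affect EFX. However, an algorithm that sees only a few values cannot do the rescaling itself. For such an algorithm, the total is information.

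> *If the values of each agent are known to sum to one, how many queries does approximate EFX require? Must this number still grow with the number of goods?*

### 1.1 The Model

There are $n\ge2$ agents and a set $G$ of $m>n$ goods. Agent $i$ has a non-negative additive valuation $v_i$, which is *unit-sum* if $v_i(G)=1$. An allocation $(X_1,\dots,X_n)$ partitions all of $G$. It is *$\alpha$-EFX* if $v_i(X_i)\ge\alpha\, v_i(X_j\setminus\{g\})$ for all $i\ne j$ and all $g\in X_j$.

The algorithm receives strict rankings $\succ_i$ that are *consistent* with the valuations, meaning that $g\succ_i g'$ implies $v_i(g)\ge v_i(g')$. A *query* to agent $i$ about a good $g$ returns $v_i(g)$. Queries may be adaptive. A *$k$-query* algorithm asks each agent at most $k$ queries on every run. We count queries and do not restrict computation.

When an agent is fixed, we drop her index, write her ranking as $g_1\succ g_2\succ\cdots$, and let
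$$R_t=v(G\setminus\{g_1,\dots,g_t\}).$$
For a unit-sum valuation, $R_t$ is known once the top $t$ goods have been queried.

### 1.2 Our Contribution

After a two-agent warm-up in Section 2, we answer the question exactly in Section 3.

**Informal Theorem 1.** *For unit-sum valuations, $n-1$ queries per agent are necessary and sufficient for an EFX approximation that does not vanish as $m$ grows. The approximation can be made independent of $n$ as well.*

The lower bound holds for randomized algorithms too. The upper bound is deterministic, and its constant, $1/20000$, is not optimized.

Querying everybody's top $n-1$ goods would reveal the total value of the remaining goods, but not how this value is spread among them. Our algorithm instead stops early when it can, and spends the saved queries further down the ranking. Only a few agents save few queries. We arrange the goods on a line so that intervals are especially well balanced for those agents, and then divide the line like a cake.

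Section 4 shows that, slightly above the threshold, limited information costs almost nothing.

**Informal Theorem 2.** *For unit-sum valuations and fixed $\varepsilon>0$, any full-information EFX guarantee can be matched up to a factor $1-\varepsilon$. This takes $n+O(\log^3 n)$ queries per agent with randomization (and high success probability), or $O(n\log n)$ without it.*

Thus, as the budget of a randomized algorithm goes from $n-2$ to $(1+o(1))n$, the best approximation independent of $m$ jumps from zero to nearly its full-information value. Compared with FKV, both the dependence on $m$ and the loss of a factor of two disappear.

In Section 5 we return to the original model, where the totals are unknown and must be estimated.

**Informal Theorem 3.** *For unnormalized valuations and fixed $\varepsilon>0$, a randomized algorithm with $O(n+\log m/\log\log m)$ queries per agent matches any full-information guarantee up to a factor $1-\varepsilon$, with probability $2/3$. If $m\ge2n$, every constant approximation needs $\Omega(\log m/\log\log m)$ queries, even with randomization.*

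### 1.3 Related Work and Discussion

The closest work is FKV. We reuse their idea of running a black box on virtual valuations learned by binary search, and the geometric blocks of their hard instance. The query model is due to Amanatidis et al. [2021], who considered both unit-sum and unrestricted values in voting. Amanatidis et al. [2026] recently showed that logarithmically many queries give constant distortion in voting and matching. Halpern and Shah [2021] studied fair division from partial rankings, without value queries.

Another line of work allows queries about bundles but provides no rankings [Oh et al., 2021; Lin et al., 2026; Dupré la Tour and Igarashi, 2026]. Its positive results mainly concern the weaker notion EF1, and its query bounds grow with $m$. The last of these papers separates a core of goods from an evenly divided remainder, as we do in Section 4.

Several of our tools have earlier sources.

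- Starting with one round of picks is standard for approximate EFX [Chan et al., 2019].
- Our trading phase adapts the connected cake-cutting procedures of Aziz and Mackenzie [2016] and Arunachaleswaran et al. [2019]. It is also related to the minimal envied sets of Chaudhury et al. [2021].
- Our stopping rules resemble the truncated proportional share of Babaioff et al. [2022].
- Lemma 4.3 combines the geometric grid of Birgé [1987] with Monte Carlo integration of monotone functions [Novak, 1992], and we claim no novelty for it. Bounds of order $\log m/\log\log m$ also arise in testing monotone distributions [Canonne, 2015].

## 2 Warm-up: Two Agents

The smallest case already shows why the total matters.

**Theorem 2.1.** *For two agents with unit-sum valuations, a single query suffices to compute a $1/2$-EFX allocation.*

*Proof.* Query the value $x$ of agent 2 for her top good. If $x\ge1/3$, give her that good and give the rest to agent 1. Agent 1 faces a singleton, and $x\ge(1-x)/2$.

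Otherwise, let the agents pick goods alternately, starting with agent 1. Agent 1 has no envy. Each pick of agent 2 is worth at least as much to her as the next pick of agent 1, so $v_2(X_1)\le v_2(X_2)+x$. Hence $v_2(X_2)\ge(1-x)/2>1/3$. ∎

## 3 The Threshold at $n-1$ Queries

### 3.1 Placing Goods on a Line

When goods are placed in $[0,1]$, we write $f(I)$ for the total $f$-value of the goods in an interval $I$, and $|I|$ for its length. The error in the next lemma depends on the index $j$ of a ranking, and not on the number of rankings.

**Lemma 3.1.** *Let $\succ_1,\dots,\succ_n$ be rankings of a set $P$, and let $\eta\in(0,1]$. Using only the rankings, we can place the goods of $P$ at distinct points of $[0,1]$ so that the following holds. For every $j$, every $\theta>0$, every $f:P\to[0,\theta]$ consistent with $\succ_j$, and every interval $I\subseteq[0,1]$,*
$$\big|f(I)-|I|f(P)\big|\le\eta|I|f(P)+\frac{16\theta}{\eta}\ln\Big(\frac{f(P)}{\theta}+j+1\Big).$$

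*Proof.* Place the goods independently and uniformly. Let $Y_{j,t}(I)$ count the top $t$ goods of $\succ_j$ that lie in $I$. This is a binomial variable with mean $\mu=t|I|$.

Put $\Lambda=6\ln(t+j+1)$ and $a=\eta\mu+2\Lambda/\eta$. Then $a^2\ge\Lambda(2\mu+a)$, so the Chernoff bound gives
$$\Pr\big[|Y_{j,t}(I)-\mu|\ge a\big]\le2e^{-a^2/(2\mu+a)}\le2(t+j+1)^{-6}.$$
Apply this to the at most $t^2$ intervals whose endpoints are multiples of $1/t$. Over all $j,t\ge1$, the failure probability is at most $\sum_{u\ge3}2u^{-3}<1/2$. So a placement with no failure exists, and it can be found by exhaustive search or by sampling.

Every interval lies between two such grid intervals (the inner one possibly empty), whose lengths differ from its own by at most $2/t$. Hence, for all $j$, $t$ and $I$,
$$\big|Y_{j,t}(I)-t|I|\big|\le\eta t|I|+\frac{16}{\eta}\ln(t+j+1).$$
Finally, $f/\theta$ is a convex combination of the indicator functions of the top-$t$ sets, for $t\ge0$. The average of $t$ in this combination is $f(P)/\theta$. Average the last inequality and use the concavity of the logarithm. ∎

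### 3.2 The Scan-and-Trade Algorithm

The algorithm sets aside a set $H$ of $n-1$ goods and places the remaining *pool* $P$ on a line. A *segment* is a set of consecutive pool goods. At every moment, each agent *holds* either one good of $H$ or one nonempty segment. A *gap* is a maximal segment of goods held by nobody.

A valuation is *feasible* for an agent if it is unit-sum, is consistent with her ranking, and agrees with her answers. Her *virtual value* $\tilde v(S)$ is the minimum of $v'(S)$ over all feasible $v'$. The minimum is attained, since the feasible valuations form a polytope. The function $\tilde v$ is monotone and is at most $v$. On single goods it respects the ranking, and on queried goods it is exact.

Fix $M=10^5$.

**Algorithm 1: Scan-and-Trade**

1. *Pick.* Agents $1,\dots,n$ in turn pick their favorite remaining goods $s_1,\dots,s_n$. Let $H=\{s_1,\dots,s_{n-1}\}$ and $P=G\setminus H$. Place $P$ by Lemma 3.1 with $\eta=1/2$, giving the ranking of agent $i$ the index $j=n+1-i$.
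2. For each agent $i$:
   - *Scan.* Query $g_1,g_2,\dots$ and stop at the first $t$ for which (a) $g_t=s_i$, or (b) $t=n-1$, or (c) $R_t\ge M(n-t)v(g_t)$. Set
   $$d=n-t,\qquad x=v(g_t),\qquad b=\max\{x,\ R_t/(Md)\},\qquad A=2Md.$$
   - *Skip.* Among the unscanned goods of $H$, query the second best, the fourth best, and so on.
   - *Refine.* If $\ln A\ge25$ and $b>0$, set $\gamma=1/\ln A$ and $\theta=\gamma b$. For each threshold $\theta(1+\gamma)^\ell\le b$ with integer $\ell\ge0$, find the pool goods worth at least this threshold. Do so by binary search among the agent's top $\lfloor A\ln A\rfloor$ pool goods.
3. *Trade.* Initially, agent $i$ holds $\{s_i\}$. Repeat the following while either move is possible. In both moves, the agent releases her previous holding.
   - If an agent has strictly higher virtual value for an unheld good of $H$ than for her holding, she takes that good.
   - If this happens for a gap, find its shortest prefix that some agent strictly prefers to her holding in virtual value. That agent takes the prefix.
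4. *Complete.* Call the gaps and the unheld goods of $H$ *leftovers*. Distribute them among the segment holders, at most two leftovers to each.

Each trade raises the virtual value of one agent, so Step 3 terminates. Suppose it ends with $h$ segment holders. Since $|H|=n-1$, we have $h\ge1$, and exactly $h-1$ goods of $H$ are unheld. There are at most $h+1$ gaps, so Step 4 is possible.

Fix an agent $i$. Every good that she ranks above $s_i$ was picked by an earlier agent. Therefore $g_1,\dots,g_{t-1}\in H$ and $t\le i$, which gives $j\le d+1$. At most $d$ goods of $H$ are unscanned. Under every feasible $v'$, all pool goods and all unscanned goods are worth at most $x\le b$, and $v'(P)\le R_t+x\le(Md+1)b$. Thus, if $b>0$,
$$v'(P)/b+j+1\le A. \tag{1}$$
In particular, at most $A\ln A$ pool goods are worth at least $\theta$, which justifies the range of the binary searches.

The next lemma says that the virtual value of a segment is close to its true value.

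**Lemma 3.2.** *Let $C=3202$. For every agent and every segment $S$, we have $v(S)\le5\tilde v(S)+Cb$.*

*Proof.* If $b=0$, the pool is worthless, so assume $b>0$. Let $I$ be an interval whose set of goods is $S$, and let $v'$ be a feasible valuation with $v'(I)=\tilde v(S)$.

In the Skip step, the value of each skipped good lies between the values of its queried neighbors, using $x$ and $0$ at the two ends. The widths of these ranges add up to at most $x$. Both valuations are unit-sum, so
$$|v(P)-v'(P)|=|v(H)-v'(H)|\le b. \tag{2}$$
Put $E=32b\ln A$. By Lemma 3.1 and (1), both $f=v$ and $f=v'$ satisfy
$$\tfrac12|I|f(P)-E\le f(I)\le\tfrac32|I|f(P)+E. \tag{3}$$

**Case 1: $\ln A<25$.** By (2) and (3),
$$v(I)\le\tfrac32|I|\big(v'(P)+b\big)+E\le3v'(I)+4E+\tfrac32b\le3v'(I)+Cb.$$

**Case 2: $\ln A\ge25$.** After the Refine step, $v$ and $v'$ have the same set $W$ of pool goods worth at least $\theta$. Moreover, $|v(g)-v'(g)|\le\gamma v'(g)$ for all $g\in W$.

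Truncate the values of pool goods by setting $w=\min\{v,\theta\}$ and $w'=\min\{v',\theta\}$. By Lemma 3.1, these functions satisfy (3) with $E$ replaced by $32\theta\ln(A/\gamma)\le64b$. They agree on $W$, so (2) gives
$$w(P)-w'(P)=(v-v')(P)-(v-v')(W)\le b+\gamma v'(P).$$
Multiply by $|I|$ and use the lower bounds in (3) for $w'$ and $v'$:
$$|I|w(P)\le\big(2v'(I)+128b\big)+b+\big(2\gamma v'(I)+64b\big).$$
Consequently,
$$v(I)\le v(S\cap W)+w(I)\le(1+\gamma)v'(I)+\tfrac32|I|w(P)+64b\le4(1+\gamma)v'(I)+354b.$$
Since $\gamma\le1/25$, the lemma follows. ∎

**Theorem 3.3.** *For unit-sum valuations, Scan-and-Trade is a deterministic $(n-1)$-query algorithm that computes a $\frac1{20000}$-EFX allocation.*

*Proof.* Scan uses $n-d$ queries and Skip uses at most $\lfloor d/2\rfloor\le d-1$. If Refine is executed, it has at most $1+2\ln A\ln\ln A\le\ln^2A$ thresholds, and each costs at most $2\ln A$ queries. For $\ln A\ge25$ we have $2\ln^3A\le A/(4M)-1=d/2-1$. So the total is always at most $n-1$.

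Fix an agent $i$, and let $V$ be her virtual value for her holding at the end of Step 3. Then $v(X_i)\ge V$. If no other agent holds a segment, all other bundles are singletons and there is nothing to prove. So assume that another agent does.

The virtual value of agent $i$ is at most $V$ for each of the following sets:

- every leftover, since no trade is possible;
- every held segment without its last good, since prefixes were chosen shortest and the virtual values of holdings never decrease;
- every single pool good, since she ranks $s_i$ at least as high.

Hence $P$ is partitioned into at most $3h+1$ segments, which we call *pieces*, of virtual value at most $V$. By Lemma 3.2, each piece has true value at most $5V+Cb$. We claim that
$$V\ge x\qquad\text{and}\qquad V\ge b/2. \tag{4}$$

**Case 1: condition (c) fails at $t$.** Then $b=x$. If (a) holds, then $V\ge\tilde v(\{s_i\})=x$. Otherwise (b) holds and $H=\{g_1,\dots,g_{n-1}\}$. The other agents hold at most $n-2$ of these goods. So one of them is unheld or is held by $i$, and again $V\ge x$.

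**Case 2: condition (c) holds at $t$.** Then $b=R_t/(Md)\ge x$. Suppose first that one of $g_1,\dots,g_{t-1}$ is not held by another agent. Then $V\ge v(g_{t-1})\ge x$. Since (c) failed at $t-1$, we also have
$$v(g_{t-1})>\frac{R_{t-1}}{M(d+1)}\ge\frac b2.$$

Otherwise, at least $t-1$ agents hold goods of $H$. So $h\le d+1$, and there are at most $3d+4\le7d$ pieces. At most $d$ goods of $H$ are unscanned, and hence
$$(M-1)db\le R_t-dx\le v(P)\le7d(5V+Cb).$$
As $M-1\ge7(C+5)$, this gives $V\ge b$. This proves (4).

An unheld good of $H$ has true value at most $V$. Indeed, its virtual value is exact if it was scanned, and otherwise it is worth at most $x$. The final bundle of a segment holder consists of at most one piece, one further pool good and two leftovers. By (4), agent $i$ values it at most
$$V+3(5V+2CV)=19228\,V.$$
All remaining bundles are singletons. ∎

### 3.3 One Query Fewer Is Not Enough

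We use blocks like those in Theorem 3.3 of FKV. The new issue is that a change in their value must be concealed from an algorithm that knows the total.

Take integers $L\ge1$ and $r\ge2$ with $2r^L\le m-n$, and let $\beta=\sqrt{L/r}$. All agents have the ranking
$$g_1\succ\cdots\succ g_{n-1}\succ B_1\succ\cdots\succ B_L\succ Z,$$
where $|B_\ell|=r^\ell$ and $Z\ne\varnothing$. The goods after $g_{n-1}$ form the *tail*.

The *light tail* $u^0$ assigns value $r^{-\ell}/\sqrt{Lr}$ to each good of $B_\ell$ and value $0$ to the goods of $Z$. Its total is $\beta$. For $\ell\in[L]$, the *heavy tail* $u^\ell$ is obtained by multiplying the values in $B_\ell$ by $r$. All heavy tails have the same total, which is at least $1/\beta$. Every tail is consistent with the ranking and takes values in $[0,1]$.

Call an allocation *isolating* if each of $g_1,\dots,g_{n-1}$ is a singleton bundle.

**Lemma 3.4.** *Suppose that each agent $i$ values $g_{n-1}$ at $\sigma_i>0$, and values the tail at $\sigma_i$ times a light or heavy tail. Let $\alpha>\beta$.*

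1. *If all tails are light, every $\alpha$-EFX allocation is isolating.*
2. *An isolating allocation is not $\alpha$-EFX if some agent $i$ with a heavy tail receives one of $g_1,\dots,g_{n-1}$ and values it at $\sigma_i$.*

*Proof.* Some agent $i$ receives none of $g_1,\dots,g_{n-1}$. With a light tail, her value is at most $\beta\sigma_i$. If one of these goods shares a bundle with another good, then removing the latter leaves value at least $\sigma_i$. This proves the first part.

In an isolating allocation, one agent receives the whole tail. After a good of $Z$ is removed, it is still worth at least $\sigma_i/\beta$ to any agent $i$ with a heavy tail. This proves the second part. ∎

**Theorem 3.5.** *Let $k\le n-2$. If a deterministic $k$-query algorithm guarantees $\alpha$-EFX for unit-sum valuations, then $\alpha=O\big(\sqrt{k+1}\,(m-n)^{-1/(2k+2)}\big)$.*

*Proof.* Let $L=k+1$ and $r=\lfloor((m-n)/2)^{1/L}\rfloor$. The claim is trivial if $r<2$. Otherwise it suffices to prove $\alpha\le\beta$, so suppose that $\alpha>\beta$.

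Up to a common normalizing factor, give every agent the values $v(g_j)=(2r)^{n-1-j}$ for $j\le n-1$, and the light tail. The output must be isolating. The agent who receives $g_{n-1}$ was not queried in some block $B_\ell$. Replace her tail by $u^\ell$, which adds less than $r$ to her total.

If she was not queried for some $g_j$ with $j\le n-2$, subtract the excess from $g_j$. This preserves the ranking. Otherwise, all her queries were spent on $g_1,\dots,g_{n-2}$. In that case, restore the total by scaling down $g_{n-1}$ and the tail by a common factor.

In both cases the answers are unchanged, and hence so is the output. This contradicts Lemma 3.4. ∎

**Theorem 3.6.** *Fix $n$ and $\alpha>0$. For all sufficiently large $m$, no randomized $(n-2)$-query algorithm computes an $\alpha$-EFX allocation with probability at least $2/3$ on every unit-sum instance.*

*Proof.* Let $L=12n^2$, and choose $r$ so that $\beta<\alpha$. In *world 0*, all agents have the light tail. In *world 1*, they all have the tail $u^\ell$, for one uniformly random $\ell$. By Lemma 3.4, a successful output is isolating in world 0 and is not isolating in world 1. For $n=2$ there are no queries, so the claim follows. Assume $n\ge3$.

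Fix $c_1>\dots>c_{n-2}>0$ with sum one, and a small $\tau>0$. Independently for each agent, draw $\sigma$ so that $\ln\sigma$ is uniform on $[2\ln\tau,\ln\tau]$. Also draw $z$ uniformly from a small fixed ball around the origin of the hyperplane $\sum_jz_j=0$ in $\mathbb R^{n-2}$. If the tail $u$ has total $T$, the agent values the tail at $\sigma u$, and
$$v(g_1)=c_1+z_1-\sigma(1+T),\qquad v(g_j)=c_j+z_j\quad(1<j\le n-2),\qquad v(g_{n-1})=\sigma.$$
This valuation is unit-sum, and it is consistent with the ranking when the ball and $\tau$ are small. Call $(v(g_1),\dots,v(g_{n-1}))$ the agent's *head*. In world 1, the heads are independent of $\ell$.

Let $J$ be a proper subset of the coordinates of a head. We claim that the total variation distance between the two worlds, restricted to $J$, tends to zero as $\tau\to0$.

- If $J$ omits coordinate 1, the two distributions are equal.
- If $J$ omits some $j$ with $1<j\le n-2$, condition on $\sigma$. Changing $T$ has the same effect on $J$ as translating $z$ by $O(\tau)$ in the direction $e_j-e_1$, which lies in the hyperplane.
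- Otherwise $J=\{1,\dots,n-2\}$, and these coordinates are a fixed function of $z$ and $\sigma(1+T)$. Changing $T$ shifts $\ln(\sigma(1+T))$ by a constant, and this variable is uniform on an interval of length $\ln(1/\tau)$.

Now fix the coins of the algorithm. Consider a *simulated run*, in which a query for a tail good $g$ is answered by $v(g_{n-1})u^0(g)$. In world 0, this is the real run. In world 1, it is independent of $\ell$ and touches at most $n^2$ blocks. So it differs from the real run with probability at most $1/12$.

The simulated run reads a proper subset of each head. For each choice of these subsets, consider the event that it reads exactly those coordinates and outputs an isolating allocation. This event depends only on those coordinates. There are finitely many choices, so the probability of an isolating simulated output differs between the worlds by $o(1)$.

The two success probabilities therefore add up to at most $1+1/12+o(1)$. For small $\tau$, this is less than $4/3$. ∎

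## 4 Matching Full-Information Guarantees

Suppose that we have a black box that returns a $\rho$-EFX allocation for every instance with $n$ additive agents. We will run it on a small instance, in which the goods that nobody ranks highly are merged into slices of nearly equal value. This creates additive errors, so we first identify a scale at which such errors are harmless.

For a fixed agent, let $t^*$ be the first $t\le n-1$ with $R_t\ge2(n-t)v(g_t)$, or $t^*=n-1$ if there is none. Define
$$y^*=\frac{R_{t^*}}{2(n-t^*)}\ \ge\ \frac{R_{n-1}}{2n}.$$
The three lemmas of this section do not use the unit-sum assumption.

**Lemma 4.1.** *Suppose that an allocation satisfies $v_i(X_i)\le U$, and $v_i(X_j\setminus\{g\})\le U$ for all $j\ne i$ and $g\in X_j$. Then $y_i^*\le2U$.*

*Proof.* Write $t=t^*$ and $d=n-t$, and suppose that $U<y^*/2$. If $t>1$, then
$$v(g_{t-1})>\frac{R_{t-1}}{2(d+1)}\ge\frac{y^*}{2}>U.$$
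So $g_1,\dots,g_{t-1}$ are singleton bundles of other agents. The remaining goods are shared by $i$ and $d$ further agents. Remove one good from each nonempty bundle of these $d$ agents. What remains is worth at most $(d+1)U$.

On the other hand, it is worth at least $R_t-(d-1)v(g_t)$. Either $d=1$ or $v(g_t)\le y^*$, so this quantity is at least $(d+1)y^*$. This is a contradiction. ∎

Given $\varepsilon\in(0,1)$, let $\eta=\varepsilon/20$ and $q=\lceil4n/\eta\rceil$. Let $K$ be the least integer greater than $n$ with
$$K-n\ge64nq\,\eta^{-2}\ln(K+1).$$
Let $D$ consist of the goods that are among the top $K$ of some agent, and let $P=G\setminus D$. Then $|D|\le nK$ is polynomial in $n/\varepsilon$.

Place $P$ by Lemma 3.1 with parameter $\eta$, and cut $[0,1]$ into $q$ intervals of equal length. The corresponding sets of goods, which may be empty, are the *slices*. The *items* are the slices and the individual goods of $D$.

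A *summary* of an agent consists of her top $t$ values, for some $t\le n-1$, and two non-negative numbers $y,T$ such that
$$\frac{R_t}{4n}\le y\le y^*,\qquad T\le v(P)\le(1+\eta)T+\eta y.$$

**Algorithm 2: Slice-and-Allocate** (given a summary of every agent)

1. For each agent, define an additive virtual valuation $\tilde v$ on the items.
   - Her top $t$ goods keep their true values.
   - Her values for the other goods of $D$ are rounded down to the nearest member of $\{0\}\cup\{(1+\eta)^\ell\eta y/|D|:\ell=0,1,\dots\}$. Use one binary search in $D$ for each threshold that is at most $4ny$. If $y=0$, these values are all zero.
   - Every slice has virtual value $\max\{0,(1-\eta)T-\eta y\}/q$.
2. Run the black box on the virtual instance, and give each agent the goods in her items.

**Lemma 4.2.** *Given the summaries, Slice-and-Allocate makes $O(\varepsilon^{-1}\log^2(n/\varepsilon))$ further queries per agent and computes a $(1-\varepsilon)\rho$-EFX allocation.*

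*Proof.* There are $O(\eta^{-1}\log(n|D|/\eta))$ thresholds, and each costs $O(\log|D|)$ queries. This gives the query bound.

Fix an agent $i$. If $y=0$, her virtual valuation is exact and all slices are worthless, so assume $y>0$. We have $v(P)\le R_t\le4ny$. Each good of $P$ is ranked below her top $K$, so it is worth at most $\theta=4ny/(K-n)$. By Lemma 3.1 and the choice of $K$, every slice $Q$ satisfies
$$(1-\eta)v(P)-\eta y\le q\,v(Q)\le(1+\eta)v(P)+\eta y.$$
It follows that $\tilde v(Q)\le v(Q)\le3\eta y$. Since $(1+\eta)^2/(1-\eta)\le1+4\eta$, it also follows that
$$v(Q)\le(1+4\eta)\tilde v(Q)+4\eta y/q.$$
Each $g\in D$ satisfies $\tilde v(g)\le v(g)\le(1+\eta)\tilde v(g)+\eta y/|D|$. Hence, for every set $S$ of items,
$$\tilde v(S)\le v(S)\le(1+4\eta)\tilde v(S)+5\eta y.$$

Take $j\ne i$ and $g\in X_j$, and let $e$ be the item containing $g$. The guarantee of the black box gives
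$$v(X_j\setminus\{g\})\le v(X_j\setminus e)+3\eta y\le U,\qquad\text{where }U=\frac{1+4\eta}{\rho}\,v(X_i)+8\eta y.$$
By Lemma 4.1, $y\le2U$. Therefore
$$v(X_i)\ge\frac{1-16\eta}{1+4\eta}\,\rho U\ge(1-\varepsilon)\rho U.\qquad∎$$

It remains to compute the summaries. For this, we estimate the sum of a sorted list.

**Lemma 4.3.** *Let $x_1\ge\dots\ge x_N\ge0$ have sum $S$, and let $\gamma>0$. With at most $1+\ln N/\ln(1+\gamma)$ queries, we can deterministically find $S_0$ with $S_0\le S\le(1+\gamma)S_0$. With $p\ge1$ further random queries, we can find $\hat S\ge0$ such that, for every $\xi>0$,*
$$\Pr\big[|\hat S-S|>\xi S\big]\le2e^{-2p\xi^2/\gamma^2}.$$

*Proof.* Pad the list with zeros. Let $t_0=0$, $t_1=1$ and $t_{j+1}=t_j+\lfloor\gamma t_j\rfloor+1$ for $j\ge1$. Query the positions $t_1,t_2,\dots$ that are at most $N$.

Let $a_t\le x_t\le a'_t$ be the bounds given by the nearest grid positions, and put $S_0=\sum_ta_t$. Summation by parts gives
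$$\Delta:=\sum_t(a'_t-a_t)\le\gamma\sum_{j\ge1}t_j(x_{t_j}-x_{t_{j+1}})=\gamma\sum_{j\ge1}(t_j-t_{j-1})x_{t_j}=\gamma S_0.$$
If $\Delta=0$, then $S=S_0$. Otherwise, sample $t$ with probability $(a'_t-a_t)/\Delta$. The variable $S_0+\Delta(x_t-a_t)/(a'_t-a_t)$ has mean $S$ and lies in an interval of length $\Delta\le\gamma S$. Average $p$ independent copies and apply Hoeffding's inequality. ∎

**Theorem 4.4.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that we have a full-information $\rho$-EFX algorithm for $n$ additive agents. For unit-sum valuations, a $(1-\varepsilon)\rho$-EFX allocation can be computed*

1. *deterministically, with $O(\varepsilon^{-2}n\log n)$ queries per agent;*
2. *with probability at least $1-\delta$, with $n+O\big(\varepsilon^{-2}\log^3\frac{n}{\varepsilon\delta}\big)$ queries per agent.*

*Proof.* Scan each agent's ranking up to position $t=t^*$. Put $d=n-t$ and $y=y^*$, so that $R_t=2dy$. Let $S$ be her value for $D\setminus\{g_1,\dots,g_t\}$. Then $S\le2dy$ and $v(P)=R_t-S$.

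An estimate $\hat S$ with relative error $\xi=\eta/(4d)$ has additive error at most $\eta y/2$. Given such an estimate, $T=\max\{0,R_t-\hat S-\eta y/2\}$ completes a summary, and Lemma 4.2 applies.

For the first part, use the deterministic estimate of Lemma 4.3 with $\gamma=\xi$. It costs $O((n/\varepsilon)\log(n/\varepsilon))$ queries, and the total is within the stated bound.

For the second part, take $\gamma=\xi^{2/3}$ and $p=\lceil\xi^{-2/3}\ln(2n/\delta)\rceil$. Each agent's estimate fails with probability at most $\delta/n$. It costs at most $d^{2/3}\Gamma$ queries, where $\Gamma=O\big(\varepsilon^{-2/3}\log\frac n{\varepsilon\delta}\big)$. By the AM–GM inequality, $d^{2/3}\Gamma\le d+\Gamma^3$. The scan used only $n-d$ queries, so the two steps together use at most $n+\Gamma^3$. Adding the queries of Lemma 4.2 gives the claim. ∎

We can take $\rho=1/\sqrt2$ for any $n$ [Afshinmehr et al., 2026], and $\rho=1$ for $n\le3$ [Chaudhury et al., 2024].

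**Corollary 4.5.** *For unit-sum valuations and fixed $\varepsilon>0$, $n+O(\log^3n)$ queries per agent suffice to compute a $(1/\sqrt2-\varepsilon)$-EFX allocation with probability $1-n^{-10}$. For $n\le3$, a number of queries that depends only on $\varepsilon$ suffices to compute a $(1-\varepsilon)$-EFX allocation deterministically.*

## 5 Unknown Totals

We now drop the unit-sum assumption, which brings us back to the model of FKV. A summary can then be obtained by estimating two sums.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$, and suppose that we have a full-information $\rho$-EFX algorithm for $n$ additive agents. For arbitrary additive valuations, a randomized algorithm with $O(n+\log m/\log\log m)$ queries per agent computes a $(1-\varepsilon)\rho$-EFX allocation with probability at least $2/3$.*

*Proof.* Query each agent's top $t=n-1$ goods. Apply Lemma 4.3 to her values for the remaining goods, and separately to her values for $P$. Use $\gamma=(\ln m)^{1/6}$, $\xi=\eta/3$ and $p=\lceil\gamma^2\xi^{-2}\ln(12n)\rceil$. With probability at least $2/3$, all $2n$ estimates have relative error at most $\xi$.

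If $\hat R$ and $\hat S$ are an agent's two estimates, then
$$y=\frac{\hat R}{2n(1+\xi)}\qquad\text{and}\qquad T=\frac{\hat S}{1+\xi}$$
complete a summary, and Lemma 4.2 applies. The grids cost $O(\log m/\log\log m)$ queries. The samples cost $O(\gamma^2\log n)=O(\log^{2/3}m+\log^2n)$ queries. ∎

We complement this by extending the lower bound of FKV to randomized algorithms.

**Theorem 5.2.** *Fix $\alpha\in(0,1]$ and let $m\ge2n$. If a randomized $k$-query algorithm computes an $\alpha$-EFX allocation with probability at least $2/3$ on every additive instance, then $k=\Omega(\log m/\log\log m)$.*

*Proof.* Use the construction of Section 3.3 with $r=\lceil2L/\alpha^2\rceil$ and the largest $L$ for which $2r^L\le m-n$. Then $\beta<\alpha$ and $L=\Omega(\log m/\log\log m)$. All agents value each of $g_1,\dots,g_{n-1}$ at one.

In world 0, all tails are light. In world 1, the tails of agents 1 and 2 are changed to $u^\ell$, for a uniformly random $\ell$. By Lemma 3.4, a successful output is isolating in world 0. It is not isolating in world 1, since otherwise one of these two agents would receive one of $g_1,\dots,g_{n-1}$.

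With the same coins, the two runs coincide unless agent 1 or agent 2 is queried in $B_\ell$ during the run in world 0. This has probability at most $2k/L$. Hence $4/3\le1+2k/L$, and so $k\ge L/6$. ∎

**Corollary 5.3.** *For arbitrary additive valuations, fixed $\alpha\in(0,1/\sqrt2)$ and $n\le\log m/\log\log m$, the randomized query complexity of $\alpha$-EFX is $\Theta(\log m/\log\log m)$ per agent.*

## 6 Future Directions

The threshold for unit-sum valuations is exact, but the approximation that we obtain at the threshold is small. It would be interesting to find the best constant achievable with exactly $n-1$ queries. Above the threshold, we do not know whether randomization is needed to approach the full-information guarantee with $(1+o(1))n$ queries. We also do not know whether $n+O_\varepsilon(1)$ queries suffice for this.

The total is only one piece of aggregate information that an agent could supply. One could instead let the algorithm choose, after seeing the rankings, a single bundle whose value it will learn. This may reduce the number of further queries far below $n$.
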